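# On the Fluctuations of Submatrices of Ones in an Arbitrary Noisy Binary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of the largest square submatrix of 1s in a matrix of i.i.d. Bernoulli entries is concentrated on two values. The matrices of interest in data mining are rarely homogeneous, and for general matrices with independent entries the available inequalities bound the variance of this size only by its mean. We show that if the entries are independent, and each equals 0 with probability at least $\delta$, then the variance is at most $1000/\delta$, with exponential tails on the scale $\delta^{-1/2}$. The bound does not involve the dimensions of the matrix or the individual probabilities. It remains true when size is replaced by any score that falls by at most one when a row or column is removed, and it extends to cliques in graphs and hypergraphs. In particular, if any binary matrix is observed through additive noise of level $p\le 1/2$, the size of its largest square of 1s has variance $O(1/p)$. We show that this order is attained in arbitrarily large matrices, so that two-point concentration fails in general.

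## 1 Introduction

Exploratory analysis of a binary data matrix often begins with a search for large submatrices of 1s. To interpret the outcome of the search, one needs to know how much it would change if the data were collected again, or were drawn from a null model. Both questions concern the fluctuations of a maximum taken over a very large family of overlapping submatrices.

Sun and Nobel [18] studied two models. For an $n\times n$ matrix of i.i.d. Bernoulli entries, they showed that the side of the largest square of 1s is eventually confined to two consecutive integers. For an arbitrary matrix whose entries are flipped independently at random, they showed that this side is of order $\log n$, whatever structure the original matrix had. The first result is very precise, but it rests on moment calculations that require homogeneity. The second applies to every matrix, but it leaves a window of order $\log n$.

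This paper shows that bounded fluctuations do not depend on homogeneity. They follow from the presence of a little independent noise in every entry. We establish a concentration inequality for the best submatrix of 1s under an arbitrary Lipschitz score, in an arbitrary matrix with independent entries. The only parameter in the inequality is the noise level, and the order of its variance bound is optimal. The proof does not count submatrices and does not locate the maximum. It shows instead that the maximum retains a fixed fraction of its variance when it is wrapped around the unit circle, where variances are at most one.

### 1.1 Overview

The next section describes the connections with itemset mining and random graphs. Section 3 treats square submatrices, and Section 4 gives the general inequality. Section 5 extends it to graphs and hypergraphs. Section 6 considers the additive noise model and gives a matching lower bound. The proofs occupy Sections 7–10.

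## 2 Motivation and Background

Write $[m]=\{1,\dots,m\}$. We identify a submatrix of an $m\times n$ binary matrix $Y=\{y_{ij}\}$ with a pair $(A,B)$, where $A\subseteq[m]$ and $B\subseteq[n]$. It is a *submatrix of 1s* if $y_{ij}=1$ for all $i\in A$ and $j\in B$. Either set may be empty, in which case the condition holds vacuously.

### 2.1 Frequent Itemset Mining

When rows represent transactions and columns represent items, a submatrix of 1s is an itemset together with transactions that contain it. Matrices with independent entries of unequal means arise here in two ways. The first is as null models that account for the different frequencies of items or lengths of transactions [10, 14]. The second is through the additive noise model of [18],
$$Y=X\oplus Z. \tag{1}$$
Here $X$ is an arbitrary fixed binary matrix, $Z$ has i.i.d. Bernoulli$(p)$ entries, and $\oplus$ is entrywise addition modulo 2.

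### 2.2 Inhomogeneous Random Graphs

Submatrices of 1s are the bicliques of the bipartite graph with adjacency matrix $Y$. The corresponding objects in ordinary graphs are cliques. Graphs with independent edges of unequal probabilities include stochastic block models with fixed classes, random subgraphs of a fixed graph, and fixed graphs to which random edges have been added [4]. In the last two examples the fixed graph is arbitrary, and explicit moment calculations are not available.

## 3 Fluctuations of the Largest Submatrix of 1s: Square Case

**Definition:** Let $0<\delta<1$. A random binary matrix $Y$ is *$\delta$-noisy* if its entries are independent and $p_{ij}:=P(y_{ij}=1)\le 1-\delta$ for all $i,j$. No lower bound is placed on $p_{ij}$.

**Definition:** Let $M(Y)$ be the largest $k\geq 0$ for which $Y$ has a $k\times k$ submatrix of 1s.

There is a standard bound on the fluctuations of $M(Y)$. Deleting a row lowers $M(Y)$ by at most one, and has no effect unless the row belongs to a given optimal square. The Efron–Stein inequality [12], applied to the rows, therefore yields
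$$\operatorname{Var}M(Y)\le E\,M(Y). \tag{2}$$
In the model (1), with $m=n$ and $p$ fixed, the right side is of order $\log n$. Our first result replaces it by a constant.

**Theorem 1.** *If $Y$ is a $\delta$-noisy matrix of any dimensions, then $\operatorname{Var}M(Y)\le 1000/\delta$, and for every $t\ge0$,*
$$P\big(|M(Y)-E\,M(Y)|\ge t\big)\le 4\exp\{-t\sqrt\delta/32\}.$$

The proof is given in Section 8. We have not tried to optimize the constants.

Earlier results giving bounded fluctuations concern specific models. Bollobás and Erdős [6] and Matula [15] established two-point concentration for the clique number of $G(n,p)$, and Bohman and Hofstad [5] did so for the independence number when $p>n^{-2/3+\epsilon}$. Sun and Nobel [18] treated i.i.d. matrices, and Bogerd, Castro and van der Hofstad [3] treated rank-one inhomogeneous graphs. These results use first and second moments. Where they apply they are sharper than Theorem 1, and they also locate the maximum.

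Doležal, Hladký and Máthé [11] found first-order asymptotics for clique and biclique numbers in graphon models, and proved concentration within a factor $1+o(1)$ for the clique number. For general independent entries, the best bounds we know of are (2) and the corresponding tail inequalities of Talagrand [20] and of Boucheron, Lugosi and Massart [7]. All of these allow fluctuations of order $(E\,M(Y))^{1/2}$.

An improvement on the Efron–Stein bound by an unbounded factor is known as superconcentration [9]. It is usually derived from hypercontractivity, which requires individual coordinates to have small influence [2, 19]. The sharp threshold theorems for graph properties [13, 16] obtain small influences from symmetry. Neither property is available here, as a single entry of a $\delta$-noisy matrix may have influence of constant order.

## 4 Non-Square and Weighted Submatrices

Theorem 1 is a special case of an inequality in which the shape of the submatrices plays no role.

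**Definition:** A *score* is a real function $\phi$ of pairs $(A,B)$ such that, for all $A,B,i,j$,
$$\phi(A\setminus\{i\},B)\ge\phi(A,B)-1,\qquad \phi(A,B\setminus\{j\})\ge\phi(A,B)-1. \tag{3}$$
Let $M_\phi(Y)$ be the maximum of $\phi(A,B)$ over all submatrices of 1s in $Y$.

The score $\min(|A|,|B|)$ gives $M(Y)$. For $\beta\ge1$, the score $\min(\lfloor|A|/\beta\rfloor,|B|)$ gives the largest submatrix of aspect ratio $\beta$, as studied in [18]. One may also give the rows and columns arbitrary weights in $[0,1]$, and take the smaller of the total weights of $A$ and $B$.

**Theorem 2.** *Let $Y$ be $\delta$-noisy, let $\phi$ be any score, and let $F=M_\phi(Y)$. Then*
$$\operatorname{Var}F\le\frac{1000}{\delta}\qquad\text{and}\qquad E\,e^{\lambda(F-EF)}\le2\quad\text{for }|\lambda|\le\frac{\sqrt\delta}{32}.$$

**Remark:** Both hypotheses are needed. If $Y$ is $n\times n$, with Bernoulli$(1/2)$ entries on the diagonal and 1s elsewhere, then $\operatorname{Var}M(Y)$ is of order $n$. If $Y$ is a single column of $m$ Bernoulli$(1/2)$ entries, and $\phi(A,B)=|A|\,|B|$, then the first condition in (3) holds, but $M_\phi(Y)$ has variance $m/4$.

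Theorem 2 follows from a comparison of variances. Let $\mathbf e(x)=(\cos x,\sin x)$. For a random vector $f$ write $\operatorname{Var}f=E|f-Ef|^2$. Given a continuous function $u:\mathbb R\to[0,\infty)$, define
$$U(x)=\int_0^x u(t)\,dt,\qquad \tilde U(x)=\int_0^x u(t)\,\mathbf e(t)\,dt. \tag{4}$$

**Proposition 1.** *Under the conditions of Theorem 2, for every continuous $u\ge0$,*
$$\operatorname{Var}U(F)\le\frac{1000}{\delta}\operatorname{Var}\tilde U(F).$$

When $u\equiv1$ we have $U(F)=F$, while $\tilde U(F)$ lies on a circle of radius one. This gives the variance bound at once.

The idea behind Proposition 1 is as follows. An entry affects $F$ only if its column is used by an optimal submatrix. In that case one can delete every row having a 0 in that column at almost no cost. These rows include a random $\delta$-fraction of all rows. We show that, on such an event, the direction $\mathbf e(F)$ is close to a function that varies slowly under resampling of rows. The increments of $\tilde U(F)$ therefore cannot cancel much more than those of $U(F)$.

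Theorem 2 does not identify $EF$, but for significance testing a single simulated matrix can take its place. The next bound follows from Theorem 2 and Markov's inequality.

**Corollary 1.** *If $Y$ and $Y'$ are independent copies of a $\delta$-noisy matrix, then for every score $\phi$ and $t\ge0$,*
$$P\big(M_\phi(Y)\ge M_\phi(Y')+t\big)\le4\exp\{-t\sqrt\delta/32\}.$$

There is also an isoperimetric form. Given a non-empty family $\mathcal B$ of submatrices, let $d_{\mathcal B}(Y)$ be the least number of rows and columns whose removal turns some member of $\mathcal B$ into a submatrix of 1s. Then $-d_{\mathcal B}=M_\phi$ for the score $\phi(A,B)=-\min_{(A',B')\in\mathcal B}(|A'\setminus A|+|B'\setminus B|)$. Corollary 1 gives the following.

**Corollary 2.** *For every $\delta$-noisy $Y$, every non-empty family $\mathcal B$, and every $t\ge0$,*
$$P\big(d_{\mathcal B}(Y)=0\big)\,P\big(d_{\mathcal B}(Y)\ge t\big)\le4\exp\{-t\sqrt\delta/32\}.$$

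Thus, if some member of $\mathcal B$ appears with probability $0.01$, then with probability $0.99$ some member appears apart from $O(\delta^{-1/2})$ rows and columns. This holds however large the members are.

## 5 Graphs and Hypergraphs

Let $G$ be a $d$-uniform hypergraph on a finite set $V$, where $d\ge2$. A set $K\subseteq V$ is a *clique* if all its $d$-element subsets are edges.

**Theorem 3.** *Suppose that the edges of $G$ are present independently, each with probability at most $1-\delta$. Let $\phi$ be a real function on subsets of $V$ with $\phi(K\setminus\{v\})\ge\phi(K)-1$ for all $K$ and $v$. Let $F$ be the maximum of $\phi$ over the cliques of $G$. Then*
$$\operatorname{Var}F\le\frac{3000}{\delta}\qquad\text{and}\qquad E\,e^{\lambda(F-EF)}\le2\quad\text{for }|\lambda|\le\frac{\sqrt\delta}{55}.$$

The proof is in Section 9. The constants do not depend on $d$. Taking $d=2$ and $\phi(K)=|K|$, and passing to complements for part (b), gives the following.

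**Corollary 3.** *Let $G_0$ be any graph on $n$ vertices, and let $0<p<1$.*

*a. If each edge of $G_0$ is deleted independently with probability $p$, the clique number of the resulting graph has variance at most $3000/p$.*

*b. The independence number of $G_0\cup G(n,p)$ has variance at most $3000/p$.*

## 6 The Size of Fragments in the Presence of Noise

We return to the model (1), with $0<p\le1/2$. Each entry of $Y$ equals 1 with probability $p$ or $1-p$, so $Y$ is $p$-noisy.

**Corollary 4.** *For every binary matrix $X$, $\operatorname{Var}M(X\oplus Z)\le1000/p$.*

Proposition 3 of [18] shows that noise breaks every block structure in $X$ into fragments of logarithmic size. Corollary 4 shows that the size of the largest fragment is nevertheless determined by $X$ and $p$, up to a random error of order $p^{-1/2}$. The next result shows that an error of this order does occur, and persists as $n\to\infty$. Let $Z_n$ denote an $n\times n$ matrix of i.i.d. Bernoulli$(p)$ entries.

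**Theorem 4.** *There are absolute constants $c,p_0>0$ with the following property. For each $0<p<p_0$ there are $n\times n$ binary matrices $X_n$ such that, when $n$ is sufficiently large,*
$$P\big(M(X_n\oplus Z_n)\notin J\big)\ge c$$
*for every interval $J$ of length $c/\sqrt p$. In particular, $\operatorname{Var}M(X_n\oplus Z_n)\ge c^3/(4p)$.*

The proof is in Section 10. For small $p$ and large $n$, the largest variance of $M(X\oplus Z_n)$ over all $n\times n$ matrices $X$ is therefore of exact order $1/p$. The two-point concentration that holds for $X=0$ does not extend to general $X$. We do not know whether the exponential tails in Theorems 1–3 can be replaced by Gaussian tails on the same scale.

## 7 Preliminary Results

Random variables in Sections 7 and 8 take finitely many values. Functions take values in $\mathbb R$ or $\mathbb R^2$, and $\langle f,g\rangle=E(f\cdot g)$.

### 7.1 A Variance Identity

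Let $(\omega_r)_{r\in R}$ be finitely many independent random variables, and let $E_r$ denote averaging over $\omega_r$ alone. The operators $E_r$ are commuting orthogonal projections. Every function $f$ has the orthogonal Hoeffding decomposition (see [12])
$$f=\sum_{S\subseteq R}f_S,\qquad f_S=\prod_{r\in S}(I-E_r)\prod_{r\notin S}E_r\,f.$$
The operator $T=I+\sum_{r\in R}(I-E_r)$ multiplies $f_S$ by $1+|S|$. Define
$$\mathcal E(f)=\sum_{r\in R}E|f-E_rf|^2,\qquad \|f\|_+^2=\langle f,Tf\rangle=E|f|^2+\mathcal E(f),\qquad \|f\|_-^2=\langle f,T^{-1}f\rangle.$$
By the Cauchy–Schwarz inequality, $\langle f,g\rangle\le\|f\|_-\|g\|_+$. Moreover,
$$T^{-1}=\int_0^1\prod_{r\in R}\big(tI+(1-t)E_r\big)\,dt,$$
since the integrand multiplies $f_S$ by $t^{|S|}$. Hence $T^{-1}$ maps non-negative functions to non-negative functions.

We realize a $\delta$-noisy matrix as
$$y_{ij}=(1-\zeta_{ij})\,y'_{ij}, \tag{5}$$
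where $\zeta_{ij}\sim\text{Bernoulli}(\delta)$, $y'_{ij}\sim\text{Bernoulli}(p_{ij}/(1-\delta))$, and all these variables are independent. Let $\omega_r=(\zeta_{rj},y'_{rj})_{j\in[n]}$ collect the variables of row $r$.

For a function $f$ of $Y$, let $\partial_{ij}f$ be its value with $y_{ij}$ set to 1 minus its value with $y_{ij}$ set to 0. Let $f^{ij}$ be the average of $\partial_{ij}f$ over $y_{i,j+1},\dots,y_{in}$. Thus $f^{ij}$ depends on the rows other than $i$, and on $y_{i1},\dots,y_{i,j-1}$. We compute $\|f^{ij}\|_-$ with respect to $(\omega_r)_{r\ne i}$, holding $y_{i1},\dots,y_{i,j-1}$ fixed.

The following identity is a variant of the usual resampling formulas for the variance (cf. [8, 9]).

**Lemma 1.** $\displaystyle\operatorname{Var}f=\sum_{i,j}p_{ij}(1-p_{ij})\,E\|f^{ij}\|_-^2.$

**Proof of Lemma 1:** Decompose $f$ with respect to all $m$ rows, and let $T_i=I+\sum_{r\ne i}(I-E_r)$. If $i\in S$ then $T_if_S=|S|f_S$. Since $f-E_if=\sum_{S\ni i}f_S$,
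$$\operatorname{Var}f=\sum_i\sum_{S\ni i}\frac{E|f_S|^2}{|S|}=\sum_i\big\langle f-E_if,\;T_i^{-1}(f-E_if)\big\rangle.$$
Revealing the entries of row $i$ in order gives $f-E_if=\sum_j(y_{ij}-p_{ij})f^{ij}$. As $T_i^{-1}$ acts only on the other rows,
$$T_i^{-1}(f-E_if)=\sum_j(y_{ij}-p_{ij})\,T_i^{-1}f^{ij}.$$
Both $f^{ij}$ and $T_i^{-1}f^{ij}$ depend on row $i$ only through its first $j-1$ entries. In the inner product of the two sums, a term with indices $j\ne j'$ therefore vanishes on averaging over the later of the two entries. The diagonal terms give the stated formula. ■

### 7.2 A Hardy-Type Inequality

Suppose now that $\omega_r=(\xi_r,\zeta_r)$ for $r\in R$, where all the $\xi_r$ and $\zeta_r$ are independent and $\zeta_r\sim\text{Bernoulli}(\delta)$. Let $D=\{r:\zeta_r=1\}$. The next lemma turns a pointwise bound for a sum over $D$ into a bound for the sum over all of $R$.

**Lemma 2.** *For each $r\in R$ let $q_r$ be a function with values in $[0,1]$ that does not depend on $\zeta_r$. If $\sum_{r\in D}q_r\le\kappa$ everywhere, then for every real function $\psi$,*
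$$\delta\sum_{r\in R}E(q_r\psi^2)\le2\kappa\,E\psi^2+2\,\mathcal E(\psi).$$

**Proof of Lemma 2:** Fix $r$ and all the variables other than $\zeta_r$. Let $E'$ denote averaging over $\zeta_r$, and let $\psi_0,\psi_1$ be the values of $\psi$ at $\zeta_r=0,1$. Since $\psi_0^2\le2\psi_1^2+2(\psi_0-\psi_1)^2$,
$$E'\psi^2\le2\psi_1^2+2(1-\delta)(\psi_0-\psi_1)^2.$$
Multiplying by $\delta q_r$ and using $q_r\le1$ gives
$$\delta E'(q_r\psi^2)\le2E'(\zeta_rq_r\psi^2)+2E'(\psi-E'\psi)^2.$$
The function $E_r\psi$ does not depend on $\zeta_r$, so $E'(\psi-E'\psi)^2\le E'(\psi-E_r\psi)^2$. Take expectations and sum over $r$. ■

### 7.3 From Variances to Tails

The iteration in the next proof is that of Aida and Stroock [1].

**Lemma 3.** *Let $C>0$, and suppose that $\operatorname{Var}U(F)\le C\operatorname{Var}\tilde U(F)$ for all $U,\tilde U$ of the form (4). Then $\operatorname{Var}F\le C$, and $E\,e^{\lambda(F-EF)}\le2$ for $|\lambda|\le C^{-1/2}$.*

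**Proof of Lemma 3:** Take $u(x)=e^{\lambda x}$. Identifying $\mathbb R^2$ with $\mathbb C$, the function $\tilde U(x)$ differs by a constant from $e^{(\lambda+\mathrm i)x}/(\lambda+\mathrm i)$. Hence $\operatorname{Var}\tilde U(F)\le E\,e^{2\lambda F}$. The case $\lambda=0$ gives $\operatorname{Var}F\le C$.

For $\lambda\ne0$ we obtain $\operatorname{Var}e^{\lambda F}\le C\lambda^2E\,e^{2\lambda F}$. With $\Lambda(\lambda)=E\,e^{\lambda(F-EF)}$, this reads
$$(1-C\lambda^2)\,\Lambda(2\lambda)\le\Lambda(\lambda)^2.$$
Let $\theta=\pm C^{-1/2}$, and apply this with $\lambda=\theta/2^k$ for $k=1,\dots,N$. As $-\ln(1-x)\le4x/3$ on $[0,1/4]$,
$$\ln\Lambda(\theta)\le\frac43\sum_{k=1}^N2^{k-1}4^{-k}+2^N\ln\Lambda(\theta/2^N).$$
The last term tends to zero because $\Lambda(0)=1$ and $\Lambda'(0)=0$. Thus $\Lambda(\theta)\le e^{2/3}<2$. Convexity of $\Lambda$ gives the bound between the two values of $\theta$. ■

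## 8 Proof of Theorems 1 and 2

The main step is Lemma 4. It constructs a function that follows the direction of a monotone set function whenever deleting $D$ has little effect, and that acts as a bounded multiplier for the norm $\|\cdot\|_+$. Lemma 5 shows that deleting $D$ has little effect whenever a given entry matters.

**Lemma 4.** *In the setting of Section 7.2, suppose that for each $S\subseteq R$ we are given a real function $v(S)$ of $(\xi_r)_{r\in S}$, and that*
$$0\le v(S\cup\{r\})-v(S)\le1\quad\text{for all }S\text{ and }r. \tag{6}$$
*Then there is an $\mathbb R^2$-valued function $\mu$ of $(\omega_r)_{r\in R}$ with the following properties.*

*a. Whenever $v(R)-v(R\setminus D)\le2$, we have $\mu=\mathbf e(L+1)$ for some $L\in[v(R\setminus D),v(R)]$.*

*b. For every real function $\psi$, $\ \|\mu\psi\|_+^2\le(281/\delta)\,\|\psi\|_+^2$.*

**Proof of Lemma 4:** Fix the variables $(\omega_r)$. For $\theta\in[0,1]$, let $S_\theta$ be an auxiliary random set that contains $R\setminus D$, and contains each element of $D$ independently with probability $\theta$. Writing $E_\theta$ for the average over this choice only, define
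$$g(\theta)=E_\theta\,v(S_\theta),\qquad g_r(\theta)=E_\theta\,v(S_\theta\setminus\{r\}),$$
$$d_r(\theta)=E_\theta\big[v(S_\theta\cup\{r\})-v(S_\theta\setminus\{r\})\big].$$
These are polynomials in $\theta$; the construction is Owen's multilinear extension [17]. The function $d_r$ does not depend on $\zeta_r$, and $g_r$ does not depend on $\omega_r$. The difference $g-g_r$ equals $d_r$ if $r\notin D$, and equals $\theta d_r$ if $r\in D$. Hence, by (6),
$$0\le g-g_r\le d_r\le1. \tag{7}$$
Differentiating in each inclusion probability separately (the Margulis–Russo formula) gives $g'=\sum_{r\in D}d_r$. In particular, $g$ is non-decreasing, with $g(0)=v(R\setminus D)$ and $g(1)=v(R)$.

Let $w(\theta)=2\sin^2(\pi\theta)$. All integrals below are over $[0,1]$. We have
$$w(0)=w(1)=0,\qquad 0\le w\le2,\qquad\int w=1,\qquad\int\frac{(w')^2}{w}=4\pi^2,$$
and the positive and negative parts of $w'$ each have integral 2. Define
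$$L=\int wg,\qquad\Delta=\int wg'=-\int w'g,\qquad a_r=\int w\,d_r.$$
Define $L_r$ and $\Delta_r$ as $L$ and $\Delta$, with $g_r$ in place of $g$. Then $0\le a_r\le1$ and
$$\sum_{r\in D}a_r=\Delta. \tag{8}$$
From (7) and the Cauchy–Schwarz inequality,
$$|L-L_r|\le a_r\le\sqrt{a_r},\qquad|\Delta-\Delta_r|\le2,\qquad|\Delta-\Delta_r|\le\int|w'|\,d_r\le2\pi\sqrt{a_r}. \tag{9}$$
Let $\chi$ equal 1 on $(-\infty,4]$, equal 0 on $[10,\infty)$, and be linear on $[4,10]$. Set
$$\mu=\chi(\Delta)\,\mathbf e(L+1),\qquad\mu_r=\chi(\Delta_r)\,\mathbf e(L_r+1).$$

**Proof of (a):** The number $L$ is an average of values of $g$, so it lies in $[v(R\setminus D),v(R)]$. If this interval has length at most 2, then $\Delta\le2\int g'\le4$, and so $\chi(\Delta)=1$.

**Proof of (b):** Let $q_r=a_r\,\mathbf 1\{\Delta_r\le12\}$. This function takes values in $[0,1]$ and does not depend on $\zeta_r$. If some $q_r$ is positive then $\Delta\le14$ by (9). It follows from (8) that
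$$\sum_{r\in D}q_r\le14\quad\text{everywhere}. \tag{10}$$
If $\Delta_r>12$ then $\Delta>10$, and $\mu=\mu_r=0$. In all cases, since $\mathbf e$ is 1-Lipschitz and $\chi$ is $\frac16$-Lipschitz, (9) gives $|\mu-\mu_r|\le(1+\pi/3)\sqrt{a_r}$. Therefore
$$|\mu-\mu_r|^2\le5q_r.$$
The function $\mu_rE_r\psi$ does not depend on $\omega_r$, and $E_r(\mu\psi)$ is the best mean-square approximation of $\mu\psi$ by such a function. Writing $\mu\psi-\mu_rE_r\psi=(\mu-\mu_r)\psi+\mu_r(\psi-E_r\psi)$, and using $|\mu_r|\le1$, we find that
$$E|\mu\psi-E_r(\mu\psi)|^2\le10\,E(q_r\psi^2)+2\,E(\psi-E_r\psi)^2.$$
Sum over $r$, and apply Lemma 2 with (10). Since $|\mu|\le1$,
$$\|\mu\psi\|_+^2\le\Big(1+\frac{280}\delta\Big)E\psi^2+\Big(2+\frac{20}\delta\Big)\mathcal E(\psi)\le\frac{281}\delta\,\|\psi\|_+^2.\qquad■$$

We now return to $F=M_\phi(Y)$, with $Y$ realized as in (5). Fix an entry $(i,j)$ and let $R=[m]\setminus\{i\}$. For $r\in R$, put $\zeta_r=\zeta_{rj}$, and let $\xi_r$ consist of the remaining coordinates of $\omega_r$. Every row in $D=\{r\in R:\zeta_{rj}=1\}$ then has a 0 in column $j$. For $S\subseteq R$ define
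$$v(S)=\max\big\{\phi(A,B):\ A\subseteq S,\ B\subseteq[n]\setminus\{j\},\ (A,B)\text{ is a submatrix of 1s}\big\}.$$
Column $j$ is excluded, so $v(S)$ is a function of $(\xi_r)_{r\in S}$. It is non-decreasing in $S$, and the first condition in (3) gives the upper bound in (6).

Let $F_0\le F_1$ be the values of $F$ with $y_{ij}$ set to 0 and to 1.

**Lemma 5.** *If $F_0<F_1$, then $F_1-2\le v(R\setminus D)\le v(R)\le F_0$.*

**Proof of Lemma 5:** The submatrices in the definition of $v(R)$ avoid the entry $(i,j)$, so $v(R)\le F_0$. Let $(A,B)$ be optimal when $y_{ij}=1$. Since $F_0<F_1$, we have $i\in A$ and $j\in B$. Every row of $A\setminus\{i\}$ therefore has a 1 in column $j$, and lies outside $D$. By both conditions in (3),
$$v(R\setminus D)\ge\phi(A\setminus\{i\},B\setminus\{j\})\ge F_1-2.\qquad■$$

**Proof of Proposition 1:** Let $f=U(F)$ and $\tilde f=\tilde U(F)$. Fix $(i,j)$, and let $\mu$ be given by Lemma 4 for the function $v$ above. We claim that, for all values of the variables,
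$$\mu\cdot\partial_{ij}\tilde f\ \ge\ (\cos1)\,\partial_{ij}f\ \ge\ 0. \tag{11}$$
If $F_0=F_1$, all three terms vanish. Otherwise Lemmas 5 and 4(a) show that $\mu=\mathbf e(L+1)$ with $F_1-1\le L+1\le F_0+1$. Then $|x-L-1|\le1$ for every $x\in[F_0,F_1]$, and
$$\mu\cdot\partial_{ij}\tilde f=\int_{F_0}^{F_1}u(x)\cos(x-L-1)\,dx\ge(\cos1)\int_{F_0}^{F_1}u(x)\,dx.$$
This proves (11).

The function $\mu$ does not depend on row $i$. Averaging (11) over $y_{i,j+1},\dots,y_{in}$ therefore gives
$$\mu\cdot\tilde f^{ij}\ge(\cos1)\,f^{ij}\ge0.$$
Fix $y_{i1},\dots,y_{i,j-1}$, and let $\psi=T^{-1}f^{ij}$, where $T$ is formed from the rows in $R$. Then $\psi\ge0$ and $\|\psi\|_+=\|f^{ij}\|_-$. By Lemma 4(b),
$$(\cos1)\,\|f^{ij}\|_-^2=(\cos1)\,\langle f^{ij},\psi\rangle\le\langle\tilde f^{ij},\mu\psi\rangle\le\|\tilde f^{ij}\|_-\,\|\mu\psi\|_+\le\sqrt{281/\delta}\;\|\tilde f^{ij}\|_-\,\|f^{ij}\|_-.$$
As $281/\cos^21<1000$, it follows that $\|f^{ij}\|_-^2\le(1000/\delta)\|\tilde f^{ij}\|_-^2$. Average over $y_{i1},\dots,y_{i,j-1}$, multiply by $p_{ij}(1-p_{ij})$, and sum over $i$ and $j$. Lemma 1, applied to $f$ and to $\tilde f$, completes the proof. ■

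**Proof of Theorems 1 and 2:** Theorem 2 follows from Proposition 1 and Lemma 3, since $\sqrt{1000}<32$. For Theorem 1, take $\phi(A,B)=\min(|A|,|B|)$ and apply Markov's inequality to each tail. ■

## 9 Proof of Theorem 3

Fix $W\subseteq V$, and call a $d$-element set *crossing* if exactly one of its elements lies in $W$. Let $\mathcal G_W$ be the $\sigma$-field generated by the edge indicators of the non-crossing sets, and condition on $\mathcal G_W$.

The remaining indicators form a $\delta$-noisy matrix $Y$. Its rows are the vertices $a\in W$, its columns are the $(d-1)$-element sets $Q\subseteq V\setminus W$, and the entry $(a,Q)$ is 1 when $\{a\}\cup Q$ is an edge. Let $\phi'(A,B)$ be the maximum of $\phi(K)$ over all sets $K$ such that

(i) $K\cap W\subseteq A$;

(ii) every $(d-1)$-element subset of $K\setminus W$ belongs to $B$;

(iii) every non-crossing $d$-element subset of $K$ is an edge.

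The empty set always qualifies. If a row $a$ is removed from $A$, conditions (i)–(iii) are restored by removing $a$ from $K$. If a column $Q$ is removed from $B$, they are restored by removing from $K$ at most one vertex of $Q$. Hence $\phi'$ is a score.

If $(A,B)$ is a submatrix of 1s, every $K$ satisfying (i)–(iii) is a clique. Conversely, a clique $K$ satisfies (i)–(iii) for the submatrix of 1s whose rows are $K\cap W$ and whose columns are the $(d-1)$-element subsets of $K\setminus W$. Thus $F=M_{\phi'}(Y)$. Applying Proposition 1 conditionally, and taking expectations,
$$E\operatorname{Var}\big(U(F)\mid\mathcal G_W\big)\le\frac{1000}\delta\,E\operatorname{Var}\big(\tilde U(F)\mid\mathcal G_W\big)\le\frac{1000}\delta\operatorname{Var}\tilde U(F). \tag{12}$$
If there are no crossing sets, the left side is zero and (12) is trivial.

Let $\sum_Sf_S$ be the Hoeffding decomposition of $U(F)$ with respect to the individual edge indicators. The left side of (12) is the sum of $Ef_S^2$ over those $S$ that contain a crossing set.

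Now choose $W$ at random, including each vertex independently with probability $1/d$. A given $d$-element set is crossing with probability $(1-1/d)^{d-1}>1/3$. Each non-empty $S$ is therefore counted with probability at least $1/3$. Averaging (12) over $W$ gives
$$\operatorname{Var}U(F)\le\frac{3000}\delta\operatorname{Var}\tilde U(F).$$
The theorem follows from Lemma 3, since $\sqrt{3000}<55$. ■

## 10 Proof of Theorem 4

Let $p\le1/16$, $b=1/p$ and $l=\lfloor1/(10p)\rfloor$. For $n>l$, let $X_n$ have 1s in its first $l$ rows and its first $l$ columns, and 0s elsewhere. Put $Y_n=X_n\oplus Z_n$.

Let $Y^\circ$ be the upper left $l\times l$ corner of $Y_n$. We call the entries with $i,j>l$ the *bulk*; they are i.i.d. Bernoulli$(p)$. Let $\Gamma$ be the bipartite graph whose edges are the 0s of $Y^\circ$, so that its edges are present independently with probability $p$. Let $\tau$ be the size of a smallest vertex cover of $\Gamma$. A submatrix of $Y^\circ$ consists of 1s exactly when the rows and columns outside it cover $\Gamma$. Hence
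$$2l-\tau=\max\{|A|+|B|:(A,B)\text{ is a submatrix of 1s in }Y^\circ\}. \tag{13}$$

Define
$$s(n)=2\log_bn-2\log_b\log_bn+2\log_b(e/2).$$
We use the following consequence of Theorem 1 and Lemma 2 of [18]: for fixed $p$,
$$P\big(M(Z_n)\ge s(n)-5/4\big)\to1\quad\text{as }n\to\infty. \tag{14}$$

Lemma 6 shows that the fluctuations of the corner pass to the whole matrix, and Lemma 7 shows that they are large.

**Lemma 6.** *For fixed $p\le1/16$, with probability tending to one as $n\to\infty$,*
$$M(Y^\circ)+s(n)-2\ \le\ M(Y_n)\ \le\ l-\tau/2+s(n)+2.$$

**Proof of Lemma 6:** A row $i>l$ has 1s in all of the first $l$ columns with probability $(1-p)^l\ge0.9$. With probability tending to one there are at least $n'=\lceil n/2\rceil$ such rows, and likewise at least $n'$ columns $j>l$ with 1s in all of the first $l$ rows. Select the first $n'$ of each.

The selection is independent of the bulk, and $s(n')=s(n)-2\log_b2+o(1)\ge s(n)-3/4$ for large $n$. By (14), with probability tending to one the selected rows and columns contain a square of 1s of side at least $s(n)-2$. Joining it to an optimal square in $Y^\circ$ gives the lower bound.

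For the upper bound let $k=\lceil s(n)\rceil+1$. By log-concavity of the binomial coefficients, the expected number of $(k+h)\times(k-h)$ submatrices of 1s in the bulk, summed over $|h|\le l$, is at most
$$(2l+1)\,p^{-l^2}\binom nk^2p^{k^2}\le(2l+1)\,p^{-l^2}\Big(\frac{en\,p^{k/2}}k\Big)^{2k}.$$
The definition of $s(n)$ gives $en\,p^{k/2}/k\le(1+o(1))\sqrt p$, so this expectation tends to zero.

Suppose that no such submatrix exists. An optimal square in $Y_n$ meets the bulk in an $x\times y$ submatrix of 1s with $|x-y|\le l$. By (13), $x+y\ge2M(Y_n)-2l+\tau$. If $x+y\ge2k$, repeatedly shortening a longest side would produce one of the excluded submatrices. Hence $x+y<2k$, and $M(Y_n)<l-\tau/2+k$. ■

**Lemma 7.** *a. As $p\to0$, $P\big(M(Y^\circ)\ge l-\lceil\tau/2\rceil\big)\to1$.*

*b. There is an absolute constant $c_1>0$ such that, when $p$ is sufficiently small, $P(\tau\notin J)\ge c_1$ for every interval $J$ of length at most $1/(15\sqrt p)$.*

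**Proof of (a):** Let $N$ be the number of edges of $\Gamma$, and let $N_0$ be the number of isolated edges. Then $N$ is binomial with mean $l^2p$, and
$$EN_0=l^2p(1-p)^{2l-2}\ge0.8\,l^2p.$$
Changing one entry changes $N_0$ by at most 2, so $\operatorname{Var}N_0\le4l^2p$ by the Efron–Stein inequality. As $l^2p\to\infty$, Chebyshev's inequality shows that $N_0\ge N/2$ with probability tending to one.

On this event, take a smallest cover of the non-isolated edges. It has $\tau-N_0\le N-N_0\le N_0$ vertices, and hence at most $\tau/2$ vertices. Each isolated edge may be covered by either endpoint. We can therefore complete the cover so that it has $\lceil\tau/2\rceil$ rows and $\lfloor\tau/2\rfloor$ columns. The remaining rows and columns form a submatrix of 1s.

**Proof of (b):** Adding an edge to $\Gamma$ never lowers $\tau$. It raises $\tau$ by one if its endpoints meet no other edge, an event of probability at least $0.8$. Bessel's inequality, applied to the centered edge indicators, gives
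$$\operatorname{Var}\tau\ge(0.8)^2\,l^2p(1-p)\ge\frac1{200p}$$
for small $p$. By (13), Theorem 2 applies to $2l-\tau$ with $\delta=p$. It shows that $E(\tau-E\tau)^4\le C/p^2$ for an absolute constant $C$.

Let $\tau'$ be an independent copy of $\tau$. The Paley–Zygmund inequality yields
$$P\Big((\tau-\tau')^2\ge\frac1{200p}\Big)\ge\frac{\big(E(\tau-\tau')^2\big)^2}{4\,E(\tau-\tau')^4}\ge2c_1$$
for an absolute constant $c_1>0$. On this event $\tau$ and $\tau'$ cannot both lie in $J$, because $15^2>200$. ■

**Proof of Theorem 4:** By Lemmas 6 and 7(a), when $p$ is sufficiently small and $n$ is sufficiently large in terms of $p$,
$$\big|M(Y_n)-l-s(n)+\tau/2\big|\le3$$
with probability at least $1-c_1/2$. Let $J$ be an interval of length $1/(40\sqrt p)$. If the last inequality holds and $M(Y_n)\in J$, then $\tau$ lies in a fixed interval of length $1/(20\sqrt p)+12$. For small $p$ this length is at most $1/(15\sqrt p)$, so Lemma 7(b) gives $P(M(Y_n)\notin J)\ge c_1/2$.

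The first assertion follows with $c=\min(1/40,c_1/2)$. The variance bound follows by centering an interval of length $c/\sqrt p$ at $E\,M(Y_n)$. ■
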